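# Geodesic Relative Entropies as Costs of State Preparation

Claude

*Autonomous unpublished manuscript*

## Abstract

The geodesic relative entropies $D^t$ of Capel and Costa Rico run from the Umegaki entropy at $t=0$ to the Belavkin–Staszewski entropy at $t=1$. We ask what the parameter $t$ measures, and answer this for invertible finite-dimensional states and $0<t\le1$.

Our first main result is that $D^t(\rho\Vert\sigma)$ is the asymptotic cost of preparing $\rho^{\otimes n}$ against the reference $\sigma^{\otimes n}$, when every event of ideal probability $\delta$ must keep probability at most $(1+o(1))\delta^t$. It is also the cost when the error is an $\alpha$–$z$ Rényi divergence with $\alpha>1$ and $\alpha-1\le z\le\alpha$, where $t=(\alpha-1)/z$. Our second main result is that the family is closed under asymptotic smoothing: smoothing $D^s$ in the sandwiched divergence of order $1/(1-t)$ gives $D^{st}$. Our third main result is the exact decay exponent of the error at rates between $D^t$ and $D_{\max}$, together with its exact linear growth at positive rates for the sandwiched criterion.

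For the sandwiched criterion with $t=1/m$, $m$ a positive integer, we also determine the second-order law. It is given by the maximum of $m$ correlated Gaussian variables. For $m\ge2$ it differs from the usual normal law on every noncommuting pair.

## 1 Introduction

The Kullback–Leibler divergence measures how much distinguishability is needed to prepare a pair of distributions. The quantum version of this task is known as distinguishability dilution, or the asymptotic reverse test [3, 4]. For $\lambda>1$, a channel sending $|0\rangle\langle0|$ to $\omega$ and $\operatorname{diag}(1/\lambda,1-1/\lambda)$ to $\sigma$ exists exactly when

$$\omega\le\lambda\sigma .$$

The cost is $\log\lambda$. When $\sigma$ is a Gibbs state, this is the work needed to prepare $\omega$ by Gibbs-preserving operations, in units of $k_BT$. One asks for the least cost per copy of an approximation $\omega_n$ to $\rho^{\otimes n}$.

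For noncommuting states the answer depends on how the error is measured. Trace distance and fidelity give the Umegaki relative entropy $D$ [3, 4]. For fidelity, the second-order term [5] and both exponents [6, 7] are also known. Regula, Lami, Berta and Tomamichel [8] recently showed that the maximal extensions of these distances give the Belavkin–Staszewski (BS) entropy $\widehat D$, and found the corresponding strong converse exponent. Related classical simulation problems with Rényi errors were studied by Yu and Tan [9].

Capel and Costa Rico [1] joined the two entropies by the family

$$D^t(\rho\Vert\sigma)=(1-t)\operatorname{Tr}\rho\log\rho+\operatorname{Tr}\rho\log\bigl(\rho^{t/2}\sigma^{-1}\rho^{t/2}\bigr),\qquad0\le t\le1,$$

which increases strictly in $t$ for noncommuting pairs [1, Theorem 5.1]. Their parameter is a position on a geodesic of modular operators. Their operational interpretations concern a classical experiment built from $(\rho,\sigma,t)$, and they claim no reverse-test characterization for $0<t<1$ [1, Section 11]. Buscemi [2] later obtained the family from a single-copy variational principle for retrodictive tests with reference $\rho^t/\operatorname{Tr}\rho^t$. Roy [10] has characterized all additive monotone quantum relative entropies, which form a much larger class.

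We ask whether a quantum task selects this particular path, and what $t$ means in that task. We show that state preparation selects it, and that $t$ is the exponent with which rare events are required to stay rare.

**Standing convention.** The states $\rho,\sigma$ are invertible and act on $\mathbb C^d$. Approximating states may be singular unless stated otherwise. Logarithms are natural, and

$$0<t\le1,\qquad a:=\frac1{1-t}\in(1,\infty].$$

### 1.1 Main results

**The meaning of the parameter.** Suppose that the approximations must satisfy

$$\boxed{\operatorname{Tr}\omega_nT\le(1+o(1))\bigl(\operatorname{Tr}\rho^{\otimes n}T\bigr)^t\quad\text{uniformly over all tests }0\le T\le I.}$$

Then the least cost per copy is $D^t(\rho\Vert\sigma)$, whether or not convergence in trace distance is also required (Corollary 5.2). For commuting states the condition is therefore free. For noncommuting states, each increase of $t$ raises the cost.

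**Rényi error criteria.** Suppose instead that the error is $D_{\alpha,z}(\omega_n\Vert\rho^{\otimes n})$, with $\alpha>1$ and $\alpha-1\le z\le\alpha$. Then the cost is

$$\boxed{D^{(\alpha-1)/z}(\rho\Vert\sigma),}$$

and below this rate the error grows linearly in $n$ (Theorem 5.1). This range contains the entire data-processing region of the $\alpha$–$z$ family above order one [11, 12]. The theorem holds for a larger class, the *error criteria of index $t$* of Definition 3.1.

**Closure under smoothing.** For $0<s,t\le1$ and $\epsilon>0$, Theorem 5.3 gives

$$\boxed{\lim_{n\to\infty}\frac1n\inf\bigl\{D^s(\omega\Vert\sigma^{\otimes n}):\ \widetilde D_{1/(1-t)}(\omega\Vert\rho^{\otimes n})\le\epsilon\bigr\}=D^{st}(\rho\Vert\sigma),}$$

where $\omega$ ranges over invertible states. The case $s=1$ is an asymptotic reverse-test characterization of $D^t$.

**Exponents and second order.** For every criterion of index $t$, we find the exact decay exponent at rates between $D^t$ and $D_{\max}$ (Theorem 6.1). At $t=1$ this also gives the decay exponent for the maximal trace distance used in [8]. For the sandwiched criterion, we find the linear growth of the error at every positive rate (Theorem 6.3), and the second-order law when $1/t$ is an integer (Theorem 7.1).

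The main tool is the dimension-free construction of Lemma 4.1. It converts an approximation of the identity in a weighted Hilbert–Schmidt norm into a state close to $\rho$ in sandwiched Rényi divergence.

## 2 Preliminaries

### 2.1 Basic notions and notation

We write $\|\cdot\|_b$ for the Schatten (quasi-)norms and $\|\cdot\|$ for the operator norm. For a state $\omega$, we put

$$X:=\rho^{1-t},\qquad A:=\rho^{-t/2}\sigma\rho^{-t/2},\qquad Y:=\rho^{-t/2}\omega\rho^{-t/2}.$$

In these coordinates,

$$\operatorname{Tr}\omega=\operatorname{Tr}\rho^tY,\qquad\omega\le\lambda\sigma\iff Y\le\lambda A,\qquad\widetilde D_a(\omega\Vert\rho)=\frac1t\log\|Y\|_a.\tag{1}$$

Here $\widetilde D_a$ is the sandwiched Rényi divergence, and $\widetilde D_\infty=D_{\max}$. We also use

$$D_{\alpha,z}(\omega\Vert\rho):=\frac{1}{\alpha-1}\log\bigl\|\rho^{\frac{1-\alpha}{2z}}\omega^{\frac{\alpha}{2z}}\bigr\|_{2z}^{2z},\qquad F_t(\rho,\omega):=\bigl(\operatorname{Tr}\rho^{\frac{1+t}2}Y^{\frac12}\bigr)^2 .$$

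The quantity $-\log F_t(\rho,\omega)$ is the geodesic Rényi divergence $D^t_{1/2}(\rho\Vert\omega)$ of [1].

### 2.2 The canonical laws

Let $\rho=\sum_ir_iP_i$ and $A=\sum_j\mu_jQ_j$ be the decompositions into distinct eigenvalues. We define

$$p(i,j):=r_i\operatorname{Tr}P_iQ_j,\qquad q(i,j):=r_i^t\mu_j\operatorname{Tr}P_iQ_j,\qquad L_{ij}:=\frac{r_i^{1-t}}{\mu_j}.$$

These are the canonical laws of [1, Section 11], in the form given in [2, Eq. (19)]. Both are probability distributions, $p=Lq$, and

$$\mathbb E_p\log L=D^t(\rho\Vert\sigma),\qquad\mathbb E_pL^{-1}=1.$$

We write $\rho_n=\rho^{\otimes n}$, and likewise $\sigma_n,X_n,A_n$. In arguments on $n$ copies, $P_i,Q_j,p$ and $L$ refer to these tensor powers. Each family of projections then has at most $v=(n+1)^d$ members. Under $p$, the variable $\log L$ is distributed as a sum of $n$ independent copies of its bounded single-copy version.

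### 2.3 Flat projections

We use Hayashi's pinching inequality $M\le v\sum_jE_jME_j$. It holds for $M\ge0$ and at most $v$ orthogonal projections $E_j$ summing to $I$ [13].

**Lemma 2.1.** *For such $M$ and $E_j$ on $\mathbb C^d$, and $1\le b\le\infty$, there are an index $j$ and a nonzero projection $T\le E_j$ with*

$$\operatorname{Tr}MT\ge\frac{(\operatorname{Tr}T)^{1-1/b}\,\|M\|_b}{v^2(1+\log d)}.$$

*Proof.* Pinching and the triangle inequality give a $j$ with $\|M\|_b\le v^2\|E_jME_j\|_b$. Let $m_1\ge m_2\ge\cdots$ be the eigenvalues of this block. Summing the harmonic series gives $\|E_jME_j\|_b\le(1+\log d)\max_kk^{1/b}m_k$. For a maximizing $k$, let $T$ project onto the first $k$ eigenvectors. Then $\operatorname{Tr}MT\ge km_k$, which proves the claim. ∎

## 3 Error criteria and their index

**Definition 3.1 (Index of an error criterion).** A function $\mathcal E(\omega\Vert\rho)$, defined for states $\omega$ and invertible states $\rho$ in all finite dimensions, is an *error criterion of index $t$* if

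$$-\log F_t(\rho,\omega)\le\mathcal E(\omega\Vert\rho)\le\widetilde D_a(\omega\Vert\rho).$$

The associated optimal error is

$$\varepsilon(\lambda):=\inf\{\mathcal E(\omega\Vert\rho):\ \omega\text{ a state},\ \omega\le\lambda\sigma\}.$$

For $R\ge0$, we write $\varepsilon_n(R)$ for this quantity evaluated on $(\rho_n,\sigma_n)$ at $\lambda=e^{nR}$.

**Proposition 3.2 (The $\alpha$–$z$ family).** *If $\alpha>1$ and $\alpha-1\le z\le\alpha$, then $D_{\alpha,z}$ has index $t=(\alpha-1)/z$. The sandwiched divergence $\widetilde D_a$ has index $t$ for every $t\in(0,1]$.*

*Proof.* Put $u=\alpha/z\ge1$, so that $1/z=u-t$. Hölder's inequality gives

$$\|\rho^{-t/2}\omega^{u/2}\|_{2z}\le\|\rho^{-t/2}\omega^{1/2}\|_{2a}\,\|\omega^{(u-1)/2}\|_{2/(u-1)}=\|Y\|_a^{1/2}.$$

Applying $\frac2t\log$ proves $D_{\alpha,z}\le\widetilde D_a$.

For the lower bound, continuity allows us to assume $\omega>0$. Set

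$$h(s):=\operatorname{Tr}\omega\log(\omega^{s/2}\rho^{-t}\omega^{s/2})-(s-t)\operatorname{Tr}\omega\log\omega .$$

The Hiai–Petz inequality [14] states that, for $B>0$ and $\delta>0$,

$$\operatorname{Tr}\omega\log(\omega^{\delta/2}B\omega^{\delta/2})\ge\operatorname{Tr}\omega(\delta\log\omega+\log B).$$

As in the proof of [1, Theorem 5.1], it shows that $h$ is non-decreasing.

Let $p,q$ be the canonical laws of the pair $(\rho,\omega)$. Then $F_t=(\sum\sqrt{pq})^2$, so Jensen's inequality gives

$$-\log F_t\le\sum q\log\frac qp=\operatorname{Tr}\rho^tY\log Y-(1-t)\operatorname{Tr}\omega\log\rho.$$

With $G=\rho^{-t/2}\omega^{1/2}$ we have $Y\log Y=G\log(G^*G)G^*$. The first trace is therefore $\operatorname{Tr}\omega\log(\omega^{1/2}\rho^{-t}\omega^{1/2})$. Since $h(0)=tD(\omega\Vert\rho)$, we obtain

$$-\log F_t\le h(1)+\frac{1-t}t\,h(0)\le\frac{h(u)}t .$$

Finally, put $M=(\omega^{u/2}\rho^{-t}\omega^{u/2})^z$. Nonnegativity of the relative entropy gives $zh(u)=\operatorname{Tr}\omega(\log M-\log\omega)\le\log\operatorname{Tr}M$. Hence $h(u)/t\le D_{\alpha,z}(\omega\Vert\rho)$.

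The last assertion is the case $z=\alpha=a$, together with its limit as $t\uparrow1$. ∎

In particular, the Petz divergence of order $\alpha\in(1,2]$ has index $\alpha-1$.

The first inequality below is the quantum form of the probability-preservation property of Rényi divergences used in cryptography [15]. The second is a converse to it.

**Proposition 3.3 (Rare events).** *Every state $\omega$ and every test $0\le T\le I$ satisfy*

$$\operatorname{Tr}\omega T\le\bigl(e^{\widetilde D_a(\omega\Vert\rho)}\operatorname{Tr}\rho T\bigr)^t.\tag{2}$$

*If $\rho$ has at most $v$ distinct eigenvalues, then for every $\omega$ some nonzero projection $T$ satisfies*

$$\operatorname{Tr}\omega T\ge\frac{\bigl(e^{\widetilde D_a(\omega\Vert\rho)}\operatorname{Tr}\rho T\bigr)^t}{v^2(1+\log d)}.\tag{3}$$

*Proof.* The Hölder and Araki–Lieb–Thirring inequalities give

$$\operatorname{Tr}\omega T\le\|Y\|_a\,\|\rho^{t/2}T\rho^{t/2}\|_{1/t}\le\|Y\|_a\,(\operatorname{Tr}\rho T^{1/t})^t .$$

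Since $T^{1/t}\le T$, this proves (2). For (3), apply Lemma 2.1 with $M=Y$, $b=a$ and the projections $P_i$. For $T\le P_i$ we have $\operatorname{Tr}\omega T=r_i^t\operatorname{Tr}YT$ and $\operatorname{Tr}\rho T=r_i\operatorname{Tr}T$. ∎

## 4 One-shot bounds

All criteria of index $t$ are controlled by a single quadratic problem,

$$\kappa(\lambda):=\min\bigl\{\|(I-K)\rho^{1/2}\|_2^2:\ KXK^*\le\lambda A\bigr\},\qquad\lambda>0,\tag{4}$$

where $K$ ranges over all operators. Smoothing by a congruence is a standard device for the fidelity [16]. Here it is not enough, because the objective in (4) does not control $\|KXK^*\|_a$. The next lemma repairs this by correcting each spectral layer of $X$ separately.

**Lemma 4.1 (Layerwise correction).** *For every operator $K$ and every $c>0$ there is an operator $Y\ge0$ with*

$$Y\le(1+c^{-1})KXK^*,\qquad\|Y\|_a\le1,\qquad\operatorname{Tr}\rho^tY\ge1-(1+c)\|(I-K)\rho^{1/2}\|_2^2 .$$

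*Proof.* Order the eigenvalues of $\rho$ as $r_1>\dots>r_l$, and put $\Pi_k=P_1+\dots+P_k$. Then $X=\sum_kw_k\Pi_k$, where $w_k\ge0$ and $\sum_{k\ge i}w_k=r_i^{1-t}$. Set

$$M:=K^*K+c\,(I-K)^*(I-K).$$

From $\|\psi\|\le\|K\psi\|+\|(I-K)\psi\|$ and Cauchy–Schwarz we get $M\ge(1+c^{-1})^{-1}I$. Taking inverses on the range of $\Pi_k$, we define

$$G_k:=K(\Pi_kM\Pi_k)^{-1}K^*,\qquad Y:=\sum_kw_kG_k .$$

Then $0\le G_k\le(1+c^{-1})K\Pi_kK^*$, which proves the first inequality.

For every vector $\psi$, completing the square gives

$$\langle\psi,(I-G_k)\psi\rangle=\min_{\phi=\Pi_k\phi}\bigl\{\|\psi-K\phi\|^2+c\|(I-K)\phi\|^2\bigr\}.\tag{5}$$

Thus $G_k\le I$. Also $\operatorname{rank}G_k\le\operatorname{Tr}\Pi_k$. Every projection $E$ of rank $m$ therefore satisfies

$$\operatorname{Tr}EY\le\sum_kw_k\min\{m,\operatorname{Tr}\Pi_k\}.$$

The right-hand side is the sum of the $m$ largest eigenvalues of $X$. Hence $Y$ is weakly majorized by $X$, and $\|Y\|_a\le\|X\|_a=1$.

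Finally, let $\psi$ be a unit vector in the range of $P_i$. For $k\ge i$ we may take $\phi=\psi$ in (5), and for $k<i$ we use $G_k\ge0$. This gives

$$\langle\psi,Y\psi\rangle\ge r_i^{1-t}\bigl(1-(1+c)\|(I-K)\psi\|^2\bigr).$$

Multiplying by $r_i^t$ and summing over an eigenbasis of $\rho$ proves the last inequality. ∎

**Theorem 4.2 (Dimension-free bounds).** *Let $\lambda,\delta,c>0$.*

1. *One has $p(L>\lambda/\delta^2)-2\delta\le\kappa(\lambda)\le p(L>\lambda)$.*
2. *Every state $\omega\le\lambda\sigma$ satisfies $F_t(\rho,\omega)\le1-\kappa(\lambda)$.*
3. *If $N:=1-(1+c)\kappa(\lambda)>0$, there is a state $\omega$ with*
$$\omega\le\frac{(1+c^{-1})\lambda}{N}\,\sigma,\qquad\widetilde D_a(\omega\Vert\rho)\le-\frac1t\log N .$$

*Proof.* **Part 1.** The maps $Z\mapsto Q_jZP_i$ are mutually orthogonal projections on Hilbert–Schmidt space, and they sum to the identity. Hence $K=\sum_{ij}\min\{1,\lambda/L_{ij}\}Q_jP_i$ satisfies

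$$\|(I-K)\rho^{1/2}\|_2^2=\mathbb E_p(1-\lambda/L)_+^2\le p(L>\lambda).$$

Let $\nu$ be the Cauchy distribution with characteristic function $e^{-|x|/2}$. Then

$$A^{-1/2}KX^{1/2}=\sqrt\lambda\sum_{ij}e^{-|\log(L_{ij}/\lambda)|/2}Q_jP_i=\sqrt\lambda\int(\lambda A)^{-\mathrm iy}X^{\mathrm iy}\,\mathrm d\nu(y).$$

The integral is an average of unitaries, so $K$ is feasible in (4).

Conversely, every feasible $K$ satisfies

$$\sum_{ij}L_{ij}\|Q_jK\rho^{1/2}P_i\|_2^2=\|A^{-1/2}KX^{1/2}\rho^{1/2}\|_2^2\le\lambda .$$

Project onto the blocks with $L_{ij}>\lambda/\delta^2$. The image of $K\rho^{1/2}$ has norm at most $\delta$, and the image of $\rho^{1/2}$ has squared norm $p(L>\lambda/\delta^2)\le1$. Expanding the squared norm of their difference gives the lower bound.

**Part 2.** Write $F=F_t(\rho,\omega)$ and take $K=\sqrt F\,Y^{1/2}X^{-1/2}$. Then $\operatorname{Tr}K\rho=F=\|K\rho^{1/2}\|_2^2$, so $\|(I-K)\rho^{1/2}\|_2^2=1-F$. In particular $F\le1$, and $KXK^*=FY\le\lambda A$. Thus $\kappa(\lambda)\le1-F$.

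**Part 3.** Apply Lemma 4.1 to a minimizer of (4), put $\omega=\rho^{t/2}Y\rho^{t/2}/\operatorname{Tr}\rho^tY$, and use (1). ∎

For every criterion of index $t$, Part 2 and Part 3 with $c=1$ give

$$\varepsilon(\lambda)\ge-\log(1-\kappa(\lambda))\ge\kappa(\lambda),\qquad\varepsilon(4\lambda)\le\frac3t\,\kappa(\lambda)\quad\text{if }\kappa(\lambda)\le\frac14.\tag{6}$$

We write $\kappa_n$ for the quantity (4) on $n$ copies.

## 5 The asymptotic cost

### 5.1 The threshold and the meaning of $t$

**Theorem 5.1 (Preparation cost).** *Fix an error criterion of index $t$.*

1. *If $R>D^t(\rho\Vert\sigma)$, then $\varepsilon_n(R)\le e^{-cn}$ for some $c>0$ and all large $n$.*
2. *If $0\le R<D^t(\rho\Vert\sigma)$, then $\varepsilon_n(R)\ge cn$ for some $c>0$ and all large $n$.*

*Proof.* If $R>D^t$, Hoeffding's inequality makes $p(L>e^{nR}/4)$ exponentially small. Theorem 4.2(1) and (6) give the first claim.

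If $R<D^t$, choose $\eta>0$ with $R+2\eta<D^t$. Theorem 4.2(1) with $\delta=e^{-n\eta}$ gives

$$1-\kappa_n(e^{nR})\le p\bigl(L\le e^{n(R+2\eta)}\bigr)+2e^{-n\eta}.$$

The right-hand side is exponentially small, and (6) gives the second claim. ∎

**Corollary 5.2 (The cost of keeping rare events rare).**

1. *If $R>D^t(\rho\Vert\sigma)$, there are states $\omega_n\le e^{nR}\sigma_n$ with $\|\omega_n-\rho_n\|_1\to0$ and*
$$\operatorname{Tr}\omega_nT\le(1+o(1))(\operatorname{Tr}\rho_nT)^t$$
*uniformly over all tests $T$.*
2. *If $0\le R<D^t(\rho\Vert\sigma)$, there is $c>0$ such that, for all large $n$, every state $\omega\le e^{nR}\sigma_n$ admits a nonzero projection $T$ with*
$$\operatorname{Tr}\omega T\ge e^{cn}(\operatorname{Tr}\rho_nT)^t .$$

*Proof.* Apply Theorem 5.1 to $\widetilde D_a$. The first claim follows from (2), the inequality $D\le\widetilde D_a$, and Pinsker's inequality. The second follows from (3), whose denominator is polynomial in $n$. ∎

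### 5.2 Closure under smoothing

**Theorem 5.3 (Smoothing multiplies the parameter).** *For $s,t\in(0,1]$ and $\epsilon>0$,*

$$\lim_{n\to\infty}\frac1n\inf\bigl\{D^s(\omega\Vert\sigma_n):\ \omega\text{ an invertible state},\ \widetilde D_a(\omega\Vert\rho_n)\le\epsilon\bigr\}=D^{st}(\rho\Vert\sigma).$$

*Proof.* Put $u=st$.

**Step 1: the lower bound.** Suppose that $0\le R<R'<D^u(\rho\Vert\sigma)$, and that for infinitely many $n$ there are admissible states $\omega_n$ with $D^s(\omega_n\Vert\sigma_n)\le nR$. Consider the canonical law of $(\omega_n,\sigma_n)$ with parameter $s$. Since $\mathbb E_p(\log L)_-\le\mathbb E_pL^{-1}=1$, Markov's inequality gives

$$p(L>e^{nR'})\le\frac{nR+1}{nR'}\le1-\eta$$

for some $\eta>0$ and all large such $n$.

Apply Parts 1 and 3 of Theorem 4.2 to this pair, with $c=\eta/2$, so that $N\ge\eta/2$. We obtain states $\omega_n'\le Ce^{nR'}\sigma_n$ with $\widetilde D_{1/(1-s)}(\omega'_n\Vert\omega_n)\le C$, where $C$ is independent of $n$. Two applications of (2) give $\operatorname{Tr}\omega_n'T\le C'(\operatorname{Tr}\rho_nT)^u$ for every test. This contradicts Corollary 5.2(2) with parameter $u$, at any rate strictly between $R'$ and $D^u$.

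**Step 2: an admissible state.** Let $R>D^u(\rho\Vert\sigma)$. Theorem 4.2(1) with parameter $u$ and Hoeffding's inequality provide $c>0$ and operators $K$ with

$$\rho_n^{u/2}K\rho_n^{1-u}K^*\rho_n^{u/2}\le e^{nR}\sigma_n,\qquad\|(I-K)\rho_n^{1/2}\|_2\le e^{-cn}.\tag{7}$$

Put $w=n^{2/3}$. By Chebyshev's inequality there is $r=r(n)>0$ such that the spectral projection $\Pi$ of $\rho_n$ for $[re^{-w},r]$ satisfies $\operatorname{Tr}\rho_n\Pi\to1$. Its rank is at most $e^w/r$. For each $i$ with $r_i<re^{-w}$, let $E_i\le P_i$ project onto the range of $P_iK\Pi$. Define

$$\Omega:=\rho_n+e^{-2w}r^{1-t}\sum_{r_i<re^{-w}}r_i^tE_i,\qquad\omega:=\frac\Omega{\operatorname{Tr}\Omega}.$$

The projections $E_i$ have total rank at most $ve^w/r$. Hence

$$1\le\operatorname{Tr}\Omega\le1+ve^{-w},\qquad\|\rho_n^{-t/2}\Omega\rho_n^{-t/2}\|_a\le1+ve^{-w}.$$

By (1), $\widetilde D_a(\omega\Vert\rho_n)\to0$. Thus $\omega$ is admissible for large $n$.

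**Step 3: its divergence from $\sigma_n$.** The operator $\Omega$ commutes with $\rho_n$, and $\Omega\Pi=\rho_n\Pi$. Set

$$K':=\Omega^{-s/2}\rho_n^{u/2}K\Pi\rho_n^{(s-u)/2}.$$

By (7),

$$\Omega^{s/2}K'\Omega^{1-s}K'^*\Omega^{s/2}=\rho_n^{u/2}K\Pi\rho_n^{1-u}K^*\rho_n^{u/2}\le e^{nR}\sigma_n .$$

Since $\operatorname{Tr}\Omega\ge1$, the operator $K'$ is feasible in (4) for the pair $(\omega,\sigma_n)$, with parameter $s$ and $\lambda=e^{nR}$.

Let $E=\sum_{r_i<re^{-w}}E_i+\sum_{r_i\ge re^{-w}}P_i$. Then $(I-K)\Pi=E(I-K)\Pi$, and therefore

$$(\Pi-K')\Omega^{1/2}=\bigl[\Omega^{-s/2}\rho_n^{u/2}E\bigr]\,\bigl[(I-K)\rho_n^{1/2}\bigr]\,\bigl[\Pi\rho_n^{(s-u)/2}\bigr].$$

The operators $E,\Omega,\rho_n$ commute, and $\Omega\ge e^{-2w}r^{1-t}\rho_n^t$ on the range of $E$. The first factor thus has operator norm at most $e^wr^{-(s-u)/2}$, and the last at most $r^{(s-u)/2}$. It follows that $\|(\Pi-K')\Omega^{1/2}\|_2\le e^{w-cn}$. Also $\operatorname{Tr}\Omega(I-\Pi)\to0$, so $\|(I-K')\omega^{1/2}\|_2\to0$.

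Theorem 4.2(1) with $\delta=1/n$ now gives $p(L>n^2e^{nR})\to0$ for the canonical law of $(\omega,\sigma_n)$ with parameter $s$. For this law $L\le\|\sigma^{-1}\|^n$ everywhere. Hence $D^s(\omega\Vert\sigma_n)=\mathbb E_p\log L\le nR+o(n)$. Letting $R\downarrow D^u$ completes the proof. ∎

**Remark 5.4 (Reverse tests).** By Matsumoto's theorem [3], $D^1(\omega\Vert\sigma_n)$ is the least Kullback–Leibler divergence of two distributions that one channel maps to $\omega$ and $\sigma_n$. The case $s=1$ therefore identifies $D^t$ as the least classical divergence per copy of a reverse test that outputs $\sigma_n$ exactly and an invertible state within $\epsilon$ of $\rho_n$ in $\widetilde D_a$.

## 6 Exponents

For $\beta,z>0$ we put

$$Q^t_{\beta,z}:=\Bigl\|A^{\frac{1-\beta}{2z}}\rho^{\frac{\beta+(1-\beta)t}{2z}}\Bigr\|_{2z}^{2z},\qquad D^t_{\beta,z}(\rho\Vert\sigma):=\frac{\log Q^t_{\beta,z}}{\beta-1}\quad(\beta\ne1).$$

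At $z=1$ we have $Q^t_{\beta,1}=\mathbb E_pL^{\beta-1}$, which gives the geodesic Rényi divergences of [1]. At $t=0$ the formula gives the $\alpha$–$z$ family. Weighted Schatten norms of this kind underlie the divergences constructed in [10]. Our contribution is their appearance as exact exponents.

### 6.1 Decay above the cost

**Theorem 6.1 (Reliability function).** *For every error criterion of index $t$ and $D^t(\rho\Vert\sigma)<R<D_{\max}(\rho\Vert\sigma)$,*

$$\boxed{\lim_{n\to\infty}-\frac1n\log\varepsilon_n(R)=\sup_{\beta>1}\,(\beta-1)\bigl(R-D^t_{\beta,\beta}(\rho\Vert\sigma)\bigr).}\tag{8}$$

For $R\ge D_{\max}$ the error is zero. Setting $t=0$ on the right-hand side gives the exponent for the infidelity found by Li, Yao and Hayashi [6].

*Proof.* By (6), it suffices to prove that $\kappa_n(e^{nR_n})$ has this exponent whenever $R_n\to R$.

**Step 1: reduction to blocks.** Let $\bar\kappa_n(\lambda)$ be the minimum of the objective in (4) under the separate constraints $\|Q_jKP_i\|^2\le\lambda/L_{ij}$. The norm of a block matrix with at most $v\times v$ blocks lies between its largest block norm and $v$ times that number. Applying this to $A_n^{-1/2}KX_n^{1/2}$ gives

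$$\bar\kappa_n(\lambda)\le\kappa_n(\lambda)\le\bar\kappa_n(\lambda/v^2).$$

The objective equals $\sum_{ij}r_i\|Q_jP_i-Q_jKP_i\|_2^2$. Each term is minimized by truncating singular values. Let $\gamma_{ijk}$ be the nonzero singular values of $Q_jP_i$, and set

$$\tilde p(i,j,k):=r_i\gamma_{ijk}^2,\qquad\tilde L_{ijk}:=\gamma_{ijk}^2L_{ij}.$$

Then $\tilde p$ is a probability distribution and $\bar\kappa_n(\lambda)=\mathbb E_{\tilde p}\bigl(1-(\lambda/\tilde L)^{1/2}\bigr)_+^2$. Hence

$$\tfrac14\,\tilde p(\tilde L>4\lambda)\le\kappa_n(\lambda)\le\tilde p(\tilde L>\lambda/v^2).\tag{9}$$

**Step 2: the moments.** For $\beta\ge1$, let $M_\beta=A^{\frac{1-\beta}{2\beta}}\rho^{\frac{\beta+(1-\beta)t}{2\beta}}$. Then

$$\mathbb E_{\tilde p}\tilde L^{\beta-1}=\sum_{ij}\|Q_jM_\beta^{\otimes n}P_i\|_{2\beta}^{2\beta}.$$

The largest block norm lies between $v^{-2}\|M_\beta\|_{2\beta}^n$ and $\|M_\beta\|_{2\beta}^n$. Therefore

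$$\frac1n\log\mathbb E_{\tilde p}\tilde L^{\beta-1}\longrightarrow\psi(\beta):=\log Q^t_{\beta,\beta}.$$

The function $\psi$ is real analytic. It is convex on $[1,\infty)$, being a limit of convex functions. Since $Q^t_{1,z}=1$ for every $z$, we have $\psi'(1)=\partial_\beta Q^t_{\beta,1}|_{\beta=1}=D^t$. As $\beta\to\infty$,

$$\psi(\beta)/\beta\longrightarrow\log\|A^{-1/2}X^{1/2}\|^2=D_{\max}(\rho\Vert\sigma).$$

Thus $\psi'$ is strictly increasing, and $R=\psi'(\beta_0)$ for some $\beta_0>1$.

**Step 3: large deviations.** We use the following theorem [17]. Suppose that $\frac1n\log\mathbb Ee^{yW_n}$ converges for $y>0$ to a finite function $\Lambda$ with a continuous, strictly increasing derivative. If $R_n\to R=\Lambda'(y_0)$ with $y_0>0$, then

$$-\frac1n\log\Pr(W_n>nR_n)\longrightarrow\sup_{y>0}\{yR-\Lambda(y)\}.$$

Take $W_n=\log\tilde L$ and $\Lambda(y)=\psi(1+y)$. Both sides of (9) then have the exponent in (8). ∎

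**Remark 6.2 (The maximal trace distance).** The distance used in [8] is

$$\widehat T(\rho,\omega)=1-\max\{\operatorname{Tr}M:\ 0\le M\le\rho,\ M\le\omega\}.$$

The choice $M=e^{-D_{\max}(\omega\Vert\rho)}\omega$ gives $\widehat T\le D_{\max}(\omega\Vert\rho)$. Monotonicity of the geometric mean gives $\widehat T\ge1-\operatorname{Tr}(\rho\#\omega)=1-\sqrt{F_1}\ge(1-F_1)/2$. By Theorem 4.2 and the preceding proof, (8) with $t=1$ also holds for the least error in $\widehat T$.

### 6.2 Growth below the cost

**Theorem 6.3 (Linear growth of the sandwiched error).** *Let $\mathcal E=\widetilde D_a$ and $R>0$, and put $z_\beta=1-\beta+\beta/t$. Then*

$$\boxed{\lim_{n\to\infty}\frac{\varepsilon_n(R)}n=\sup_{0<\beta<1}\frac{1-\beta}\beta\bigl(D^t_{\beta,z_\beta}(\rho\Vert\sigma)-R\bigr).}$$

At $t=1$ the divergences here are the geometric ones, which also govern the strong converse exponent in [8, Proposition 3].

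*Proof.* **Step 1: a one-shot estimate.** Fix $\beta\in(0,1)$. Put $z=z_\beta$, $\theta=(1-\beta)/z$ and $M=A^{\theta/2}\rho^tA^{\theta/2}$. Then

$$\frac1z+\frac{1-\theta}a=1,\qquad\frac\theta{t(1-\theta)}=\frac{1-\beta}\beta,\qquad-\log\|M\|_z=\theta D^t_{\beta,z}.$$

Define

$$J:=\max_{Y\ge0,\,Y\ne0}\frac{\operatorname{Tr}\rho^tY}{\|Y\|_a^{1-\theta}\,\|A^{-1/2}YA^{-1/2}\|^\theta}.$$

By (1), $-\log J$ is the minimum over states of $(1-\theta)t\widetilde D_a(\omega\Vert\rho)+\theta D_{\max}(\omega\Vert\sigma)$. If $A$ has at most $v$ distinct eigenvalues, we claim that

$$\frac{\|M\|_z}{v^2(1+\log d)}\le J\le v\|M\|_z.\tag{10}$$

Suppose that $0\le Y\le\lambda A$, and put $\bar Y=\sum_jQ_jYQ_j$. Then $\bar Y$ commutes with $A$ and $\bar Y\le\lambda A$, so $A^{-\theta}\bar Y\le\lambda^\theta\bar Y^{1-\theta}$. Pinching, Hölder's inequality and $\|\bar Y\|_a\le\|Y\|_a$ give

$$\operatorname{Tr}\rho^tY\le v\operatorname{Tr}MA^{-\theta}\bar Y\le v\lambda^\theta\|M\|_z\|Y\|_a^{1-\theta}.$$

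This proves the upper bound. For a projection $Y=T\le Q_j$, the quotient defining $J$ equals $\operatorname{Tr}MT/(\operatorname{Tr}T)^{1-1/z}$. Lemma 2.1 proves the lower bound.

**Step 2: convex duality.** Tensor products of feasible states show that $\varepsilon_n(R)$ is subadditive in $n$. Thus $G(R):=\lim_n\varepsilon_n(R)/n=\inf_n\varepsilon_n(R)/n$ exists for $R\ge0$. The same construction gives

$$\varepsilon_{2n}\bigl((R+R')/2\bigr)\le\varepsilon_n(R)+\varepsilon_n(R').$$

So $G$ is midpoint convex. It is also bounded and non-increasing, hence convex, and it vanishes for large $R$.

Let $J_n$ be the value of $J$ on $n$ copies. The sequence $-\log J_n$ is subadditive as well. Interchanging two infima and using (10), we obtain

$$\inf_{R\ge0}\{(1-\theta)tG(R)+\theta R\}=\inf_n\frac{-\log J_n}n=\lim_n\frac{-\log J_n}n=\theta D^t_{\beta,z}.$$

Equivalently, $R\mapsto\frac{1-\beta}\beta(D^t_{\beta,z_\beta}-R)$ is the largest affine minorant of $G$ with slope $-(1-\beta)/\beta$. These slopes exhaust $(-\infty,0)$. The formula follows wherever $G$ has a supporting line of negative slope. At any other $R>0$ we have $G(R)=0$, and the formula follows from $D^t_{\beta,z_\beta}\ge0$ by letting $\beta\uparrow1$. ∎

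## 7 Second-order asymptotics

In this section $\rho\ne\sigma$. We put

$$H:=\log X-\log A-D^t(\rho\Vert\sigma)I,\qquad C(\tau):=\operatorname{Tr}\rho^{1-\tau}H\rho^\tau H\quad(0\le\tau\le1).$$

Then $\operatorname{Tr}\rho H=0$, and $V:=C(0)>0$ is the variance of $\log L$ under $p$. In spectral form,

$$C(\tau)=\sum_{i,i'}\|P_iHP_{i'}\|_2^2\,\sqrt{r_ir_{i'}}\,\cosh\Bigl[\bigl(\tau-\tfrac12\bigr)\log\frac{r_i}{r_{i'}}\Bigr].\tag{11}$$

For $b\ne0$, the function $\cosh b(\tau-\frac12)$ on $[0,1]$ has the nonnegative Fourier coefficients $2b\sinh(b/2)/(b^2+4\pi^2k^2)$. The periodic extension of $C$ is therefore positive definite. For each integer $m\ge1$, there is thus a centered Gaussian vector $(Z_1,\dots,Z_m)$ with

$$\mathbb EZ_jZ_k=C(|j-k|/m).$$

We write $\Phi$ for the standard normal distribution function.

**Theorem 7.1 (The second-order law).** *Let $x\in\mathbb R$ and $R_n=D^t(\rho\Vert\sigma)+x/\sqrt n$.*

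1. *For every error criterion of index $t$,*
$$-\log\Phi\bigl(x/\sqrt V\bigr)\le\liminf_n\varepsilon_n(R_n)\le\limsup_n\varepsilon_n(R_n)\le-\frac1t\log\Phi\bigl(x/\sqrt V\bigr).$$
2. *If $t=1/m$ for a positive integer $m$ and $\mathcal E=\widetilde D_a$, then*
$$\boxed{\lim_{n\to\infty}\varepsilon_n(R_n)=-\log\Pr\Bigl(\max_{1\le k\le m}Z_k\le x\Bigr).}$$
*For $m\ge2$, this limit equals $-\log\Phi(x/\sqrt V)$ if and only if $[\rho,\sigma]=0$.*

The proof uses a variant of the characteristic-function argument for the quantum central limit theorem [18]. Let $\mathcal G$ be the set of real functions that differ from a constant by a smooth compactly supported function. For $g\in\mathcal G$, we define on $n$ copies

$$K_g:=\sum_{ij}g\Bigl(\frac{\log L_{ij}-nD^t}{\sqrt n}\Bigr)Q_jP_i .$$

**Lemma 7.2.** *Let $t=1/m$ and $g_k,h_k\in\mathcal G$. The norms $\|K_{g_k}\|$ and the traces*

$$\operatorname{Tr}\prod_{k=1}^m\bigl(\rho_n^{\mathrm i\tau_k}K_{g_k}^*K_{h_k}\rho_n^{t-\mathrm i\tau_k}\bigr)$$

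*are bounded uniformly in $n$ and in the real numbers $\tau_k$. If $n\to\infty$ and each $\tau_k\to0$, the traces converge to $\mathbb E\prod_kg_k(Z_k)h_k(Z_k)$.*

*Proof.* Each $g\in\mathcal G$ has the form $g(x)=\int e^{\mathrm iyx}\,\mathrm d\nu_g(y)$ for a finite complex measure $\nu_g$. With the unitaries $U(y)=e^{-\mathrm iyD^t}A^{-\mathrm iy}X^{\mathrm iy}$, we have

$$K_g=\int U(y/\sqrt n)^{\otimes n}\,\mathrm d\nu_g(y).$$

This bounds $\|K_g\|$, and Hölder's inequality bounds the traces.

Expand $U(y)=I+\mathrm iyH+y^2H_2+O(y^3)$. Since $\operatorname{Tr}\rho U(y)=\mathbb E_pe^{\mathrm iy(\log L-D^t)}$, we have $\operatorname{Tr}\rho H_2=-V/2$. Fix $y_k,y_k'$, and put $\xi_k=y_k'-y_k$ and $W_k=U(y_k/\sqrt n)^*U(y'_k/\sqrt n)$. Then

$$W_k=I+\frac{\mathrm i\xi_k}{\sqrt n}H+O(n^{-1}),\qquad\operatorname{Tr}\rho W_k=1-\frac{\xi_k^2V}{2n}+O(n^{-3/2}).$$

Expanding in the differences $W_k-I$ and using $mt=1$ gives

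$$\operatorname{Tr}\prod_{k=1}^m\bigl(\rho^{\mathrm i\tau_k}W_k\rho^{t-\mathrm i\tau_k}\bigr)=1-\frac1{2n}\sum_{j,k}\xi_j\xi_kC(|j-k|/m)+o(n^{-1}).$$

The $n$-th power converges to $\mathbb Ee^{\mathrm i\sum_k\xi_kZ_k}$. It has modulus at most one by Hölder's inequality. Dominated convergence against the measures $\overline{\nu_{g_k}}$ and $\nu_{h_k}$ proves the claim. ∎

*Proof of Theorem 7.1.* Put $\lambda_n=e^{nR_n}$.

**Step 1: the general bounds.** Theorem 4.2(1) and the central limit theorem give $\kappa_n(b\lambda_n)\to1-\Phi(x/\sqrt V)$ for every constant $b>0$. The lower bound follows from (6). For the upper bound, fix a small $c>0$ and apply Theorem 4.2(3) at $b\lambda_n$. If $b$ is small enough, the resulting state is at most $\lambda_n\sigma_n$ for large $n$. Let $n\to\infty$ and then $c\downarrow0$.

This proves Part 1, and Part 2 for $m=1$. From now on $m\ge2$. We write

$$P:=\Pr(\max_kZ_k\le x),\qquad\gamma(g):=\mathbb E\prod_kg(Z_k)^2.$$

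The covariances (11) are nonnegative, so $P\ge\Phi(x/\sqrt V)^m>0$ by Slepian's inequality. Lemma 7.2 gives

$$\|K_g\rho_n^{t/2}\|_{2m}^{2m}\longrightarrow\gamma(g).\tag{12}$$

**Step 2: the converse.** Take a smooth $0\le\chi\le1$ with compact support in $(x,\infty)$, and let $g=1-\chi$. Then $K_g+K_\chi=I$. For any state $\omega\le\lambda_n\sigma_n$, Hölder's inequality gives

$$1=\|Y^{1/2}\rho_n^{t/2}\|_2\le\|Y\|_a^{1/2}\|K_g\rho_n^{t/2}\|_{2m}+\lambda_n^{1/2}\|A_n^{1/2}K_\chi\rho_n^{t/2}\|_2 .$$

The square of the last term is $\mathbb E_p[\chi^2\lambda_n/L]$. It tends to zero, because $\lambda_n/L\le e^{-\delta\sqrt n}$ on the support of $\chi$ for some $\delta>0$. By (1) and (12), $\liminf_n\varepsilon_n(R_n)\ge-\log\gamma(g)$. As $\chi$ increases to the indicator of $(x,\infty)$, $\gamma(g)$ decreases to $P$.

**Step 3: a feasible state.** Take a smooth $0\le g\le1$ with compact support in $(-\infty,x)$ and $\gamma(g)>0$. Put $K=K_g$ and $w=n^{1/4}$. Averaging with the Fejér density, we define

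$$S:=\int_{\mathbb R}\rho_n^{\mathrm iy/w}K^*K\rho_n^{-\mathrm iy/w}\,\frac{1-\cos y}{\pi y^2}\,\mathrm dy,\qquad B:=\rho_n^{t/2}S\rho_n^{t/2},$$

and

$$Y:=K\rho_n^{t/2}B^{m-2}\rho_n^{t/2}K^*\ge0 .$$

The Fourier transform of this density is supported in $[-1,1]$. Thus $P_iSP_{i'}=0$ unless $|\log(r_i/r_{i'})|\le w$. It follows that $\|\rho_n^bS\rho_n^{-b}\|\le ve^w\|K\|^2$ for $|b|\le1$. With $b_k=kt-(1-t)/2$, the operator

$$X_n^{-1/2}\rho_n^{t/2}B^{m-2}\rho_n^{t/2}X_n^{-1/2}=\prod_{k=1}^{m-2}\rho_n^{b_k}S\rho_n^{-b_k}$$

therefore has norm at most $e^{O(w)}$. Hence $Y\le e^{O(w)}KX_nK^*$.

By the support condition on $g$, there is $\delta>0$ such that every block of $A_n^{-1/2}KX_n^{1/2}$ has squared norm at most $\lambda_ne^{-\delta\sqrt n}$. Consequently

$$Y\le v^2e^{O(w)-\delta\sqrt n}\lambda_nA_n=o(1)\,\lambda_nA_n.\tag{13}$$

Lemma 7.2 and dominated convergence give

$$\operatorname{Tr}\rho_n^tY=\operatorname{Tr}\bigl[K\rho_n^t(S\rho_n^t)^{m-2}K^*\rho_n^t\bigr]\longrightarrow\mathbb E\Bigl[g(Z_1)g(Z_m)\prod_{k=2}^{m-1}g(Z_k)^2\Bigr]\ge\gamma(g).\tag{14}$$

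By (13) and (14), the state $\omega=\rho_n^{t/2}Y\rho_n^{t/2}/\operatorname{Tr}\rho_n^tY$ satisfies $\omega\le\lambda_n\sigma_n$ for large $n$.

**Step 4: its error.** The operator $B$ is an average of unitary conjugates of $\rho_n^{t/2}K^*K\rho_n^{t/2}$. Since $1/a=(m-1)/m$, Hölder's inequality and (12) give

$$\|Y\|_a\le\|K\rho_n^{t/2}\|_{2m}^2\|B\|_m^{m-2}\le\|K\rho_n^{t/2}\|_{2m}^{2(m-1)}\longrightarrow\gamma(g)^{1-t}.$$

Together with (14), this yields

$$\limsup_n\widetilde D_a(\omega\Vert\rho_n)=\limsup_n\frac1t\log\frac{\|Y\|_a}{\operatorname{Tr}\rho_n^tY}\le-\log\gamma(g).$$

As $g$ increases to the indicator of $(-\infty,x)$, $\gamma(g)$ increases to $P$. This proves the limit formula.

Finally, $H$ commutes with $\rho$ exactly when $\sigma$ does. In that case $C$ is constant and all $Z_k$ coincide. Otherwise (11) gives $0<C(1/m)<V$. Then $\Pr(Z_1\le x<Z_2)>0$, and so $P<\Phi(x/\sqrt V)$. ∎

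## 8 Discussion and outlook

For invertible states, the Umegaki and BS preparation costs are the ends of a continuum, and the geodesic relative entropies fill it exactly. The parameter of [1] specifies how much an approximation may amplify small probabilities. Such guarantees compose by multiplying their exponents, which accounts for the product $st$ in Theorem 5.3. Within the class of Definition 3.1, both the cost and the decay exponent depend on the error criterion only through its index.

### 8.1 Open problems

1. **Second order at other parameters.** When $1/t$ is not an integer, Theorem 7.1 gives only bounds. The exact limit remains to be found.
2. **Growth for other criteria.** Theorem 6.3 treats the sandwiched criterion. For the other criteria of index $t$, we prove linear growth below $D^t$ but do not determine its coefficient.
3. **Channels.** It is natural to ask whether channel simulation under a rare-event constraint is governed by a mutual information built from $D^t$.

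## References

[1] Á. Capel and P. Costa Rico. Geodesic quantum $f$-divergences. arXiv:2608.15833, 2026.

[2] F. Buscemi. Quantum $f$-divergences from retrodictive tests: a unifying classical variational principle. arXiv:2610.29696, 2026.

[3] K. Matsumoto. Reverse test and characterization of quantum relative entropy. arXiv:1010.1030, 2010.

[4] X. Wang and M. M. Wilde. Resource theory of asymmetric distinguishability. *Phys. Rev. Research* 1, 033170, 2019.

[5] M. Tomamichel and M. Hayashi. A hierarchy of information quantities for finite block length analysis of quantum tasks. *IEEE Trans. Inf. Theory* 59, 7693–7710, 2013.

[6] K. Li, Y. Yao, and M. Hayashi. Tight exponential analysis for smoothing the max-relative entropy and for quantum privacy amplification. arXiv:2111.01075, 2021.

[7] K. Li and Y. Yao. Operational interpretation of the sandwiched Rényi divergence of order 1/2 to 1 as strong converse exponents. arXiv:2209.00554, 2022.

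[8] B. Regula, L. Lami, M. Berta, and M. Tomamichel. Quantum information processing under maximal distance measures. arXiv:2610.06842, 2026.

[9] L. Yu and V. Y. F. Tan. Simulation of random variables under Rényi divergence measures of all orders. arXiv:1805.12451, 2018.

[10] P. Roy. Characterization of additive quantum Rényi divergences. arXiv:2612.50025.

[11] K. M. R. Audenaert and N. Datta. $\alpha$-$z$-Rényi relative entropies. *J. Math. Phys.* 56, 022202, 2015.

[12] H. Zhang. From Wigner–Yanase–Dyson conjecture to Carlen–Frank–Lieb conjecture. *Adv. Math.* 365, 107053, 2020.

[13] M. Hayashi. Optimal sequence of quantum measurements in the sense of Stein's lemma in quantum hypothesis testing. *J. Phys. A* 35, 10759–10773, 2002.

[14] F. Hiai and D. Petz. The Golden–Thompson trace inequality is complemented. *Linear Algebra Appl.* 181, 153–185, 1993.

[15] S. Bai, A. Langlois, T. Lepoint, D. Stehlé, and R. Steinfeld. Improved security proofs in lattice-based cryptography: using the Rényi divergence rather than the statistical distance. *ASIACRYPT*, 2015.

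[16] N. Datta and R. Renner. Smooth entropies and the quantum information spectrum. *IEEE Trans. Inf. Theory* 55, 2807–2815, 2009.

[17] D. Plachky and J. Steinebach. A theorem about probabilities of large deviations with an application to queuing theory. *Period. Math. Hungar.* 6, 343–345, 1975.

[18] D. Goderis, A. Verbeure, and P. Vets. Non-commutative central limits. *Probab. Theory Related Fields* 82, 527–544, 1989.
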